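# Algorithmic Luckiness and Online Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithmic luckiness framework of Herbrich and Williamson (2002) replaces the growth function of a hypothesis space by the number of dichotomies that one algorithm can reach from the lucky halves of a double sample. We ask how small this number can be made when the algorithm and the luckiness function are both chosen freely. For luckiness functions with finitely many values there is a dichotomy: the number can be made independent of the sample size if the Littlestone dimension is finite, and it grows at least linearly otherwise. For real-valued luckiness functions the same dichotomy holds for the product of two copies of the space. At Littlestone dimension $d$ the best constant is $2^{2^{\Theta(d)}}$ in the worst case. We also show that the maximum margin algorithm reaches exponentially many dichotomies at constant margin under *every* luckiness function, which refutes Theorem 17 of the original paper. A bagged version of the same algorithm reaches boundedly many.

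## 1. Introduction

For a consistent classifier learned from $m$ examples, the VC bound on the prediction error has order $(\log m)/m$, whereas the optimal order is $1/m$ (Hanneke, 2016). The logarithm comes from counting all dichotomies that the hypothesis space induces on a double sample. Building on Shawe-Taylor et al. (1998), Herbrich and Williamson (2002) showed that it suffices to count far fewer. One fixes an algorithm and a score on samples, the *luckiness*, and counts only the dichotomies learned from halves of the double sample that score at least as well as the training sample. They recovered the VC and compression bounds in this way, with counts that are still polynomial in $m$.

In this paper we ask when the count can be made bounded, so that the framework yields the optimal rate. We define the smallest achievable count as a function of $m$ (Section 2) and show that its behaviour is governed by online learnability (Section 3). After some examples (Section 4) we describe a method for proving lower bounds against arbitrary luckiness functions (Section 5), and apply it to the maximum margin algorithm (Section 6).

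### 1.1 Notation and Background

Let $\mathcal Z=\mathcal X\times\{0,1\}$ and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. We take $\mathcal X$ countable to avoid questions of measurability, and write $[n]=\{1,\dots,n\}$. The loss is the zero-one loss, and $R[h]$ is the prediction error of $h$. For a sample $r$, let $\mathcal H_r$ be the set of hypotheses in $\mathcal H$ consistent with $r$. A sample or a distribution is *realisable* if some $h\in\mathcal H$ has zero error on it.

The Littlestone dimension $\operatorname{Ldim}(\mathcal H)$ is the optimal mistake bound for deterministic online learning of $\mathcal H$, with $\operatorname{Ldim}(\emptyset)=-1$. We use three known facts.

- **(F1)** If a nonempty space has finite dimension and is split according to the label of a point, then at least one of the two parts has smaller dimension (Littlestone, 1988).
- **(F2)** If $\operatorname{Ldim}(\mathcal H)=\infty$, then for every $n$ there are $x_1,\dots,x_n\in\mathcal X$ and $h_0,\dots,h_n\in\mathcal H$ with $h_t(x_i)=\mathbb I_{i>t}$. This is due to Shelah; see Alon et al. (2019).
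- **(F3)** Let $U$ be the average of a symmetric $[0,D]$-valued function over all $n$-element subsamples of $m$ iid examples. Then $\mathbf E e^{t(U-\mathbf EU)}\le\exp\big(t^2D^2/(8\lfloor m/n\rfloor)\big)$ for all real $t$. Moreover, Hoeffding's inequality remains valid for sampling without replacement (Hoeffding, 1963).

## 2. The Learning Model

Fix the sample size $m$. An algorithm is a map $\mathcal A:\mathcal Z^m\to\{0,1\}^{\mathcal X}$, and a luckiness function is a map $L:\mathcal Z^m\to\mathbb R$.

**Definition 1 (Lucky count)** *A* half *of $z\in\mathcal Z^{2m}$ is a sequence $s$ of $m$ entries of $z$ with distinct indices. It is* lucky *if $L(s)\ge L(z_{[1:m]})$. Let $\mathcal V(z)\subseteq\{0,1\}^{2m}$ be the set of loss vectors on $z$ of the hypotheses $\mathcal A(s)$, with $s$ ranging over the lucky halves. The* lucky count *is $N(z)=|\mathcal V(z)|$. Given $\omega:\mathbb R\to\mathbb N$, we call $L$* $\omega$-small at confidence $\delta$ *if, for every distribution $P$ on $\mathcal Z$,*
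$$P^{2m}\big(N(Z)>\omega(L(Z_{[1:m]}))\big)<\delta .$$

These are Definitions 6 and 7 of Herbrich and Williamson (2002) for a binary loss and fixed $m$ and $\delta$. We now optimise over everything that the framework leaves free.

**Definition 2 (Luckiness growth function)** *A triple $(\mathcal A,L,\omega)$* certifies $\mathcal H$ at level $K$ *if $L$ is $\omega$-small at confidence $\delta$ and, for every realisable $s\in\mathcal Z^m$, the hypothesis $\mathcal A(s)$ is consistent with $s$ and $\omega(L(s))\le K$. Let $\Lambda_{\mathcal H}(m,\delta)$ be the least level at which $\mathcal H$ can be certified. Let $\Lambda^{\rm fin}_{\mathcal H}(m,\delta)$ be the least level when $L$ must take finitely many values.*

The number of values may depend arbitrarily on $m$. All algorithmic luckiness functions in the original paper are finite-valued in this sense. Clearly $\Lambda_{\mathcal H}\le\Lambda^{\rm fin}_{\mathcal H}$, and both are at most the ordinary growth function at $2m$. The level determines the error bound that the framework provides.

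**Theorem 3 (Herbrich and Williamson, 2002, Theorem 8)** *If $(\mathcal A,L,\omega)$ certifies $\mathcal H$ at level $K$ and $P$ is realisable, then with probability at least $1-4\delta$ over $S\sim P^m$,*
$$R[\mathcal A(S)]\le\frac2m\Big(\lceil\log_2K\rceil+\log_2\frac1\delta\Big).$$

## 3. The Luckiness Growth Function

Our first theorem removes all dependence on the sample size.

**Theorem 4 (Bounded lucky count)** *If $\operatorname{Ldim}(\mathcal H)=d<\infty$, then for all $m$ and all $\delta\in(0,1]$,*
$$\log_2\Lambda^{\rm fin}_{\mathcal H}(m,\delta)\le 2^{47(d+1)}\ln\frac4\delta .$$

The algorithm is essentially a vote of Littlestone's optimal online predictor over random subsamples of many sizes. The luckiness is the average amount by which these subsamples reduce the dimension of the version space. With high probability, all lucky halves then make their errors within one common set of boundedly many inputs.

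The exponential dependence on $d$ cannot be avoided, even with real-valued luckiness.

**Theorem 5 (The constant is doubly exponential)** *For every sufficiently large $d$ there is a finite space $\mathcal H$ with $\operatorname{Ldim}(\mathcal H)\le4d$ such that, for all $\delta\le1/100$ and all sufficiently large $m$,*
$$\log_2\Lambda_{\mathcal H}(m,\delta)\ge1.2^{\,d}.$$

For spaces of infinite dimension we count how many thresholds can be moved independently. Such configurations underlie the op-dimension of model theory (Guingona and Hill, 2015).

**Definition 6 (Independent chains)** *The space $\mathcal H$ has $k$* independent chains *if for every $n$ there are points $x_{a,i}$, $a\in[k]$, $i\in[n]$, with the following property. For each $t\in\{0,\dots,n\}^k$, some $h\in\mathcal H$ satisfies $h(x_{a,i})=\mathbb I_{i>t_a}$ for all $a$ and $i$.*

**Theorem 7 (Polynomial lower bound)** *If $\mathcal H$ has $k$ independent chains and $\delta\le1/5$, then for all $m\ge m_0(k)$,*
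$$\Lambda^{\rm fin}_{\mathcal H}(m,\delta)\ge\Big(\frac m{4k}\Big)^k,\qquad \Lambda_{\mathcal H}(m,\delta)\ge\Big(\frac m{4k}\Big)^{k-1}.$$

The three theorems are proved in Appendix A. Let $\mathcal H\times\mathcal H$ be the space on two disjoint copies of $\mathcal X$ whose members restrict to an arbitrary member of $\mathcal H$ on each copy.

**Corollary 8 (Dichotomy)** *For fixed $\delta\in(0,1/5]$ the following are equivalent.*

1. *$\mathcal H$ has finite Littlestone dimension.*
2. *$\Lambda^{\rm fin}_{\mathcal H}(m,\delta)$ is bounded in $m$.*
3. *$\Lambda_{\mathcal H\times\mathcal H}(m,\delta)$ is bounded in $m$.*

*If they fail, both quantities are at least $m/8$ for all large $m$.*

**Proof** Running one online learner on each copy shows that $\operatorname{Ldim}(\mathcal H\times\mathcal H)\le2\operatorname{Ldim}(\mathcal H)$. Hence 1 implies 2 and 3 by Theorem 4. If 1 fails, then by (F2) $\mathcal H$ has one chain and $\mathcal H\times\mathcal H$ has two independent chains, so Theorem 7 applies. ■

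Thus finite-valued luckiness gives the rate $1/m$ in Theorem 3 exactly for the online learnable spaces. The closest earlier results are the following.

- **Luckiness.** The VC and compression arguments of Herbrich and Williamson (2002) give $\log\Lambda_{\mathcal H}=O(\log m)$. Mendelson and Philips (2004) placed the framework within a general theory of sample-dependent classes. We know of no earlier lower bound that holds for all luckiness functions.
- **Conditional mutual information.** This quantity (Steinke and Zakynthinou, 2020) also measures what an algorithm does on a double sample, but averages over a random half. It is bounded for stable compression schemes, including halfspaces (Haghifam et al., 2021). The lucky count includes every half that passes a test, however atypical, and Theorem 7 separates the two notions.
- **Privacy and PAC-Bayes.** Finite Littlestone dimension characterises private learning (Alon et al., 2019; Bun et al., 2020), and thresholds defeat PAC-Bayesian bounds (Livni and Moran, 2020). These results do not transfer directly. The upper bounds say nothing about adversarially selected halves, and the lower bounds hold for thresholds, whose $\Lambda_{\mathcal H}$ is bounded (Section 4).

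We borrow the use of homogeneous sets from Alon et al. (2019) and Livni and Moran (2020). The idea that a version space can lose dimension at only a few scales appears in Ghazi et al. (2021), and voting over subsamples is the bagging of Breiman (1996).

## 4. Examples

Throughout this section $\delta\le1/5$ is fixed.

**Affine subspaces.** The indicators of affine subspaces of $\mathbb Q^n$ induce at least $\binom{2m}n$ dichotomies on $2m$ points in general position. Their Littlestone dimension is at most $n+1$, so the lucky count can be made bounded.

**Halfspaces.** Affine halfspaces in $\mathbb Q^n$ have $n$ independent chains, lying on the vertical lines above $n$ affinely independent points of $\mathbb Q^{n-1}$. Their growth function has order $m^n$, so $\Lambda^{\rm fin}_{\mathcal H}=\Theta(m^n)$. Here no algorithm and no finite-valued luckiness improve on the VC count by more than a factor depending on $n$.

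**Thresholds.** For thresholds on $\mathbb Q$, let $\mathcal A$ place the threshold at the largest negative example. Let $L$ be an increasing function of that position, with unrealisable samples least lucky. For a realisable training sample, $N(z)$ is at most one more than the number of negative ghost examples beyond the threshold. That number is at least $t$ with probability at most $2^{-t}$. Hence $\Lambda_{\mathcal H}\le1+\log_2(1/\delta)$, which shows that statement 3 of Corollary 8 needs both copies.

For the product of $k$ threshold spaces, using this luckiness on the first factor gives $\Lambda=O(m^{k-1})$, and the growth function gives $\Lambda^{\rm fin}=O(m^k)$. Both exponents in Theorem 7 are therefore sharp.

## 5. A Recipe for Lower Bounds

If $Q\le\frac32P$, a double sample from $P$ typically contains a half that looks like a sample from $Q$. We shall arrange distributions in a cycle so that each is related in this way to the next. The median luckiness cannot decrease at every step of a cycle, so at some step the atypical half is lucky with constant probability. Set $\eta=10^{-3}$.

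**Definition 9 (Nested distributions)** *For finitely supported distributions, $Q$ is* nested in *$P$ if*
$$\sum_{\zeta\in\mathcal Z}\big(Q(\zeta)-\tfrac32P(\zeta)\big)_+\le\eta/m .$$

Consider the following experiment. Draw $\xi=(\xi_1,\dots,\xi_{2m})\sim P^{2m}$. *Accept* each $\xi_i$ independently with probability $\min\{1,\frac23Q(\xi_i)/P(\xi_i)\}$. Let $Z$ be $\xi$ reordered by an independent uniform permutation, so that $Z\sim P^{2m}$. Write $\theta(P)$ for the lower median of $L$ under $P^m$.

**Lemma 10 (Nested halves are lucky)** *Let $m\ge100$ and let $Q$ be nested in $P$. The experiment can be extended by a sample $S\sim Q^m$ with the following property. If $\theta(Q)\ge\theta(P)$, then with probability at least $0.07$ the sample $S$ consists of the first $m$ accepted examples and is a lucky half of $Z$.*

**Proof** Continue the draws indefinitely. The accepted examples are iid with law proportional to $\min\{Q,\frac32P\}$, which is within total variation distance $\eta/m$ of $Q$. Couple the first $m$ of them with $S\sim Q^m$, independently of the permutation, so that they agree except with probability $\eta$. Each draw is accepted with probability above $0.66$. By Hoeffding's inequality, fewer than $m$ of the first $2m$ draws are accepted with probability at most $e^{-m/10}$. Together these two failures have probability below $0.002$.

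Choose $[0,1]$-valued functions $f$ and $g$ on $\mathcal Z^m$, vanishing outside $\{L\le\theta(P)\}$ and $\{L\ge\theta(Q)\}$ respectively, with $\mathbf Ef(Z_{[1:m]})=\mathbf Eg(S)=\frac12$. Put
$$\bar f=\mathbf E\big[f(Z_{[1:m]})\mid\xi\big]=\mathbf E\Big[\tfrac12f(Z_{[1:m]})+\tfrac12f(Z_{[m+1:2m]})\;\Big|\;\xi\Big].$$
The training and ghost samples are independent, so $\operatorname{var}\bar f\le\frac18$. Given $\xi$, the samples $Z$ and $S$ are independent. By the Cauchy–Schwarz inequality,
$$\mathbf P\big(L(S)\ge L(Z_{[1:m]})\big)\ge\mathbf E[\bar f\,g(S)]\ge\tfrac14-\sqrt{\tfrac18\cdot\tfrac14}>0.073 .$$
Subtracting the two failures proves the lemma. ■

## 6. An Application to Linear Classifiers

In this section inputs lie in $\ell_2$ and labels are $\pm1$. For a separable sample $s$, the maximum margin algorithm returns the shortest vector $w_s$ with $y\langle w_s,x\rangle\ge1$ for all $(x,y)\in s$. Its margin is $1/\|w_s\|$.

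**Theorem 11 (The maximum margin algorithm has an exponential lucky count)** *There is a constant $c>0$ such that the following holds for all large $m$. For every luckiness function $L$ there is a distribution $P$, separable with margin $1/10$ and supported on inputs with norms in $[1,2]$, for which the maximum margin algorithm satisfies*
$$P^{2m}\big(N(Z)>2^{cm}\big)\ge\tfrac1{20}.$$

**Proof** Put $J=\lceil3\ln m\rceil$ and $\epsilon=1/(m+1)$. Take orthonormal vectors $e$, $f$, $t_i$ ($i\in[m]$) and $u_b,v_b$ ($b\in\mathbb Z_J$). For $j\in\mathbb Z_J$ define $P_j$ as follows, with all labels $+1$.

| Name | Input | Mass under $P_j$ |
|---|---|---|
| switch $i$ | $f+t_i$ | $1/(4m)$ |
| probe $(b,i)$ | $e+u_b+t_i$ | $(2/3)^a/(8m)$ if $b=j+a$ with $1\le a<J$; otherwise $0$ |
| gate $b$ | $v_b-u_b-(1+\epsilon)e$ | $5(2/3)^a/m$ if $b=j+a$ with $0\le a<24$; otherwise $0$ |
| anchor | $e$ | the remainder, at least $1/4$ |

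The vector $e+f+(2+\epsilon)\sum_{a=0}^{23}v_{j+a}$ has norm at most $10$ and inner product $1$ with every input in the support. This gives the margin.

In passing from $P_j$ to $P_{j+1}$, positive masses grow by a factor of at most $3/2$. The new inputs are gate $j+24$ and the probes $(j,i)$. Their total mass is
$$5(2/3)^{23}/m+(2/3)^{J-1}/8\le\eta/m$$
for large $m$, so $P_{j+1}$ is nested in $P_j$. Choose $j$ with $\theta(P_{j+1})\ge\theta(P_j)$, and apply Lemma 10 with $P=P_j$ and $Q=P_{j+1}$. The sample $S$ contains no probe $(j+1,i)$. Except with probability $e^{-5}+o(1)$, it contains the anchor and gate $j+1$.

Consider $w=w_S$ on this event, and denote its coordinates by subscripts. By the Karush–Kuhn–Tucker conditions, $w$ is a nonnegative combination of inputs whose constraints are tight. In particular $w_{t_i}\ge0$, and the anchor gives $w_e\ge1$. Let $\alpha$, $A_b$ and $G_b$ be the total multipliers of the anchor, the probes $(b,\cdot)$ and gate $b$.

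We have $w_{u_b}=A_b-G_b\le0$: either $A_b=0$, or a tight probe gives $w_{u_b}=1-w_e-w_{t_i}$. It follows that
$$1\le w_e=\alpha+\sum_b\big(A_b-(1+\epsilon)G_b\big)\le\alpha .$$
Hence the anchor is tight and $w_e=1$. Since $A_{j+1}=0$, the constraint of gate $j+1$ reads $2G_{j+1}\ge2+\epsilon$. Its multiplier is thus positive, so equality holds. Therefore probe $(j+1,i)$ has score
$$\langle w,e+u_{j+1}+t_i\rangle=w_{t_i}-\epsilon/2. \tag{1}$$

If switch $i$ has positive total multiplier, that multiplier is at most $w_{t_i}=1-w_f$. Summing over the switches gives $w_f=0$ or $w_f\le m(1-w_f)$, so $w_f\le1-\epsilon$. Consequently $w_{t_i}\ge\epsilon$ whenever $S$ contains switch $i$, and then (1) is positive. If no input in $S$ involves $t_i$, then (1) is negative.

Call $i$ *useful* if three conditions hold: switch $i$ occurs exactly once in $\xi$, and among the first $m$ draws; probe $(j+1,i)$ occurs in $\xi$; and no probe $(b,i)$ with $b\ne j+1$ occurs in $\xi$. Each $i$ is useful with probability bounded below by an absolute constant. Changing one draw changes the number of useful indices by at most two. By the bounded differences inequality there are at least $2cm$ of them with probability $1-o(1)$, for an absolute constant $c>0$.

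Suppose also that $S$ consists of the first $m$ accepted examples. For useful $i$, the vector $w_S$ then classifies probe $(j+1,i)$ correctly exactly when switch $i$ was accepted. Given $\xi$ and $Z$, these acceptances are independent and each has probability $2/3$. If there are at least $2cm$ useful indices, any one vector of $\mathcal V(Z)$ matches all of them with probability at most $(2/3)^{2cm}$. Hence
$$0.07-e^{-5}-o(1)\le\mathbf P\big(N(Z)>2^{cm}\big)+2^{cm}(2/3)^{2cm}.$$
The last term tends to zero, which proves the theorem. ■

Theorem 17 of Herbrich and Williamson (2002) asserts that a certain luckiness $L_{\rm MM}$ is $\omega$-small for this algorithm with $\omega=(2em/k)^{2k}$, where $k=-L_{\rm MM}$. On samples from $P$, their covering radius is at most $2$, their coefficient norm is at most $10$, and their normalised margin is at least $1/20$. Thus $k\le4(2\cdot10\cdot20)^2$ and $\omega$ is polynomial in $m$, contradicting Theorem 11. Their proof counts the dichotomies of a sparse approximation to $w_s$. That approximation agrees with $w_s$ on the training half, but need not do so on the ghost half. Theorem 11 shows that no other luckiness function can repair the statement.

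The algorithm itself generalises well here: its error on these distributions is $O(\ln(e/\delta)/m)$ with probability $1-\delta$ (Hanneke and Kontorovich, 2026). The failure lies in the method of proof, as in the examples of Nagarajan and Kolter (2019) for uniform convergence. Bagging removes it.

**Theorem 12 (Bagged maximum margin)** *Suppose all inputs have norm at most $\rho$. Fix $\gamma>0$, $m$ and $\delta$, and put $d=\lfloor\rho^2/\gamma^2\rfloor$. There are an algorithm and a finite-valued luckiness, $\omega$-small at confidence $\delta$, such that every sample $s$ with margin at least $\gamma$ is fitted without error and satisfies $\log_2\omega(L(s))\le2^{47(d+1)}\ln(4/\delta)$.*

**Proof** Put $\phi(r)=\min\{d+1,\lfloor\rho^2\|w_r\|^2\rfloor\}$, with $\phi(r)=d+1$ for inseparable $r$. Suppose $y\langle w_r,x\rangle\le0$ and $r'=r\cup\{(x,y)\}$ is separable. Since $w_r$ is the shortest vector of a convex set containing $w_{r'}$,
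$$\|w_{r'}\|^2\ge\|w_r\|^2+\|w_{r'}-w_r\|^2\ge\|w_r\|^2+\rho^{-2}.$$
Hence Lemma 13 in Appendix A.1 applies, with $h_r$ the maximum margin classifier of $r$. ■

Among samples with margin at least $\gamma$, this luckiness prefers those whose subsamples have *smaller* margins. A half with unusually large margins may have left out difficult examples, and such halves must be excluded from the count.

## 7. Conclusions

We have identified the hypothesis spaces for which finite-valued algorithmic luckiness yields the rate $1/m$, and determined the worst-case order $2^{\Theta(d)}$ of the resulting complexity term. These results describe what the framework can prove; they do not lower the sample complexity of learning.

Two questions remain open. We do not know whether $\Lambda^{\rm fin}_{\mathcal H}=m^{k+o(1)}$ whenever $k$ is the largest number of independent chains. For real-valued luckiness, spaces with no chain have bounded $\Lambda_{\mathcal H}$ and spaces with two independent chains do not, but we have not classified those with exactly one.

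## Appendix A. Proofs

### A.1 Proof of Theorem 4

**Lemma 13 (Bagging with a potential)** *Let $\phi$ map finite sets of examples to $\{0,\dots,d+1\}$ and be nondecreasing under inclusion. Call a sample $r$* admissible *if $\phi(r)\le d$. Suppose that each admissible $r$ has a hypothesis $h_r$ such that*
$$h_r(x)\ne y\quad\Longrightarrow\quad\phi(r\cup\{(x,y)\})>\phi(r). \tag{2}$$
*Then for all $m$ and $\delta$ there are an algorithm $\mathcal A$ and a finite-valued $L$, $\omega$-small at confidence $\delta$, such that for every admissible $s\in\mathcal Z^m$ the hypothesis $\mathcal A(s)$ is consistent with $s$ and $\log_2\omega(L(s))\le2^{47(d+1)}\ln(4/\delta)$.*

Theorem 4 follows by taking $\phi(r)=d-\operatorname{Ldim}(\mathcal H_r)$ and letting $h_r(x)$ be a label $y$ that maximises $\operatorname{Ldim}(\mathcal H_{r\cup\{(x,y)\}})$. The admissible samples are the realisable ones, and (2) is (F1).

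**Proof** By (2), $h_r$ is consistent with $r$, so an admissible sample has no conflicting labels. Put
$$D=d+1,\quad T=16D,\quad b=\lceil512D^2\ln(4/\delta)\rceil,\quad B=4^{T+1}b,\quad n_0=\lfloor m/B\rfloor .$$
Then $12DB\le2^{15}D^32^{32D}\ln(4/\delta)\le2^{47D}\ln(4/\delta)$, so it suffices to achieve $\omega=2^{12DB}$ on admissible samples. If $n_0<6D$, then $2m<12DB$, and $\mathcal A(s)=h_s$ with a constant luckiness suffices. Assume from now on that $n_0\ge6D$.

*The algorithm and its luckiness.* Let $u$ be uniform on $[0,T]$ and write $n(u)=\lfloor4^un_0\rfloor$. Note that $4n(u)\le n(u+1)\le m/b$. A *bag* of a sample $s$ of size $m$ or $2m$ is a uniformly chosen subsample of size $n(u)$, drawn without replacement. Let $F(s)$ be the expectation of $\phi$ on a bag of $s$, including the expectation over $u$.

For admissible $s\in\mathcal Z^m$, put $L(s)=F(s)$. Let $v_s(x)$ be a label that $h_r(x)$ takes with probability at least $\frac12$ when $r$ is a bag of $s$. The hypothesis $\mathcal A(s)$ returns the training label on inputs that occur in $s$, and $v_s$ elsewhere. For inadmissible $s$, put $L(s)=-1$ and let $\mathcal A(s)$ be arbitrary. Set $\omega=2^{12DB}$ on nonnegative arguments and $\omega=2^{2m}$ on negative ones. The value $L(s)$ is determined by the $2^m$ values of $\phi$ on subsamples of $s$, so $L$ is finite-valued.

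*Concentration.* Under any distribution, $F(Z)$ and $F(Z_{[1:m]})$ have the same mean. Each is a mixture of averages to which (F3) applies with $\lfloor m/n\rfloor\ge b$. By Jensen's inequality the bound $\exp(t^2D^2/(8b))$ holds for the mixtures too. Each therefore deviates by more than $1/32$ in a given direction with probability at most $\exp(-b/(512D^2))\le\delta/4$. Thus, except with probability $\delta/2$,
$$F(z)\le F(z_{[1:m]})+\tfrac1{16}. \tag{3}$$
Fix a double sample $z$ that satisfies (3) and has an admissible first half. It remains to show that $N(z)\le2^B$.

*Few examples are critical.* Let $I\subseteq[2m]$ be a uniform set of size $n(u+1)$, and write $\phi(I)$ for the potential of the corresponding examples. Define
$$C=\big\{i\in[2m]:\ \mathbf P\big(\phi(I\cup\{i\})>\phi(I)\big)\ge\tfrac14\big\}.$$
Let $U_n$ be the average of $\phi$ over the $n$-element subsets of $[2m]$. This sequence is nondecreasing and lies in $[0,D]$. Since $|I|\ge4n_0$, every $n$ satisfies $\mathbf P(|I|=n)\le\log_4(1+\frac1{4n_0})/T\le1/(4n_0T)$. Hence
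$$\frac{|C|}4\le\sum_n\mathbf P(|I|=n)\,(2m-n)(U_{n+1}-U_n)\le\frac{2mD}{4n_0T}.$$
This gives $|C|\le m/(8n_0)\le B$.

*The vote of a lucky half errs only on critical examples.* Let $s$ be any lucky half. It is admissible, and $F(s)\ge F(z)-\frac1{16}$ by (3). Shifting $u$ by one gives
$$\mathbf E\phi(I)=\frac1T\int_1^{T+1}U_{n(t)}\,dt\le F(z)+\frac DT\le F(s)+\frac18. \tag{4}$$

We couple $I$ with a bag $I'$ of $s$. Let $G$ be the event that $I$ contains at least $n(u)$ indices of $s$. On $G$, choose $n(u)$ of these uniformly to form $I'$. Otherwise choose $n(u)$ indices of $s$ uniformly. By symmetry among the indices of $s$, the set $I'$ is distributed as a bag of $s$. Since $s$ contains half of all indices and $n(u)\le|I|/4$, (F3) gives $\mathbf P(G^c)\le e^{-n_0/2}\le e^{-3D}$.

The difference $\phi(I)-\phi(I')$ is a nonnegative integer on $G$ and is at least $-D$ elsewhere. By (4),
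$$\mathbf P\big(I'\subseteq I\text{ and }\phi(I')=\phi(I)\big)\ge1-\tfrac18-(D+1)e^{-3D}\ge\tfrac34 .$$
Suppose $v_s$ errs on $z_i$. Then the hypothesis of the bag $I'$ errs on $z_i$ with probability at least $\frac12$. By (2), with probability at least $\frac14$,
$$\phi(I\cup\{i\})\ge\phi(I'\cup\{i\})>\phi(I')=\phi(I).$$
Thus $i\in C$.

Now consider an input of $z$ that occurs in no example indexed by $C$. The vote $v_s$ is correct on every occurrence of this input, and hence so is $\mathcal A(s)$. The loss vector of $\mathcal A(s)$ is therefore determined by its labels on the at most $B$ inputs indexed by $C$. Since $C$ does not depend on $s$, we obtain $N(z)\le2^B$. ■

### A.2 Proof of Theorem 5

Asymptotic notation in this subsection refers to $d\to\infty$. Put
$$\nu=\frac\eta2\Big(\frac32\Big)^{d-1},\qquad\lambda=\Big\lfloor\frac{\sqrt\nu}{100}\Big\rfloor,\qquad q=2^\lambda,\qquad J=6\lambda,$$
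and let $m\ge q^4$. For large $d$ we have $J>d$ and $\lambda/2\ge1.2^d$. It suffices to rule out certification at a level $K\le\sqrt q$ with $\delta=1/100$.

*The space.* The domain consists of a point $o$ and $J$ disjoint copies of $\mathbb F_q^3$, called blocks and indexed by $\mathbb Z_J$. A hypothesis selects at most $d$ blocks and an affine plane in each. It equals $1$ exactly on the points of the selected blocks that lie off their planes.

An online learner can predict $0$ in a block until it has seen a positive example there. From then on it predicts $0$ in that block only on the affine hull of the negative examples seen in it. It makes no mistakes outside the selected blocks. In a selected block it makes at most one mistake on a positive example, and at most three on negative examples, since each of these enlarges the hull. Hence $\operatorname{Ldim}(\mathcal H)\le4d$.

*The cycle.* In each block $b$ choose a plane $\Pi_b$ and a line $\ell_b\subset\Pi_b$. Under $P_j$, block $j+a$, $0\le a<J$, carries the following masses.

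- Each point of the line has mass $q/m$ and label $0$.
- If $a\ge1$, each other point of the plane has mass $(2/3)^{a-1}q/m$ and label $0$.
- If $a<d$, each point off the plane has mass $(2/3)^a\nu/(q^3m)$ and label $1$.

These masses sum to at most $(Jq^3+3\nu)/m<1$, and the remainder goes to $(o,0)$. Each $P_j$ is realisable. In passing to $P_{j+1}$, positive masses grow by a factor of at most $3/2$. New examples appear only in blocks $j$ and $j+d$, with total mass at most
$$\frac{q^3(2/3)^{J-2}+\nu(2/3)^{d-1}}m=\frac{o(1)+\eta/2}m .$$
So $P_{j+1}$ is nested in $P_j$.

*An event forced by certification.* Suppose $(\mathcal A,L,\omega)$ certifies $\mathcal H$ at level $K\le\sqrt q$. Choose the pairs $(\ell_b,\Pi_b)$ and the index $j$ independently and uniformly. Run the experiment of Lemma 10 with $P=P_j$ and $Q=P_{j+1}$. Write $\ell$ and $\Pi$ for the line and plane of block $j+1$, and let $W$ be the set of points of this block that $\mathcal A(S)$ labels $0$. Let $E$ be the event that

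1. $S$ is a lucky half of $Z$ and $N(Z)\le K$;
2. $Z$ contains every point of $\Pi$, and $\ell\subseteq W$;
3. $|W|\le2\lambda q^3/\nu$.

Fix the lines, the planes and a $j$ with $\theta(P_{j+1})\ge\theta(P_j)$. Item 1 then has probability at least $0.07-0.01$. Item 2 fails with probability at most $2q^2e^{-q}$, because $\mathcal A(S)$ is consistent and each required point has mass $q/m$ under the relevant distribution. By Theorem 3, with probability at least $0.96$,
$$(|W|-q^2)\frac\nu{q^3m}\le R[\mathcal A(S)]\le\frac{\lambda+16}m,$$
which implies item 3 for large $d$. The three items therefore hold together with probability at least $0.01$. For every choice of lines and planes at least one $j$ qualifies, so
$$\mathbf P(E)\ge\frac{0.01}J=\frac1{600\lambda}. \tag{5}$$

We now bound $\mathbf P(E)$ from above in two cases.

*The case $|W\cap\Pi|\le q^2/2$.* The distribution $P_j$ gives equal mass to all points of $\Pi$, so it does not depend on $\ell$. Given $j$, $\Pi$ and $Z$, the line $\ell$ is thus uniform among the lines of $\Pi$. On $E$, the set $W\cap\Pi$ is one of at most $K$ sets that can be read off from $\mathcal V(Z)$.

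Fix a subset of $\Pi$ of density $\beta\le\frac12$. Two distinct random points of a random line form a uniform pair of distinct points of $\Pi$. The number of points of $\ell$ in the subset therefore has mean $q\beta$ and variance at most $q\beta(1-\beta)$. By Chebyshev's inequality, the subset contains $\ell$ with probability at most $1/q$. This case contributes at most $K/q$.

*The case $|W\cap\Pi|>q^2/2$.* Condition on $j$ and on all lines and planes except $\Pi$. Then $\Pi$ is uniform among the $q+1$ planes through $\ell$. Modify $P_{j+1}$ by moving mass $\nu/(qm)$ from $(o,0)$ evenly onto the examples $(x,1)$ with $x\in\Pi$. The modified distribution does not depend on $\Pi$. At a cost of $\nu/q$ in total variation, we may therefore treat $S$, and hence $W$, as independent of $\Pi$.

The planes through $\ell$ partition the rest of the block, so a fixed $W$ has $\mathbf E|W\cap\Pi|\le q+|W|/q$. By item 3 and Markov's inequality, this case contributes at most $\nu/q+2/q+4\lambda/\nu$.

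Since $K\le\sqrt q$ and $10^4\lambda^2\le\nu=O(\lambda^2)$, the two cases give
$$\mathbf P(E)\le\frac{K+\nu+2}q+\frac{4\lambda}\nu\le\frac{1+o(1)}{2500\lambda}.$$
This contradicts (5). ■

### A.3 Invariant Orderings

The next lemma belongs to the family of lexicographic ordering theorems (see Fishburn and Graham, 1993). We include a proof of the form we need.

**Lemma 14 (Leading coordinate)** *Consider a total preorder on increasing $m$-tuples of reals, in which the comparison of two tuples depends only on the relative order of their $2m$ entries. Either all tuples are equivalent, or there are $j\in[m]$ and $\sigma\in\{\pm1\}$ such that $p'$ is strictly above $p$ whenever $\sigma(p'_j-p_j)>0$.*

**Proof** Cut the straight segment from $p$ to $p'$ into short steps. For sufficiently short steps, the relative order of the entries at the two ends of a step depends only on the sign vector of $p'-p$. By transitivity, so does the comparison of $p$ with $p'$. We may therefore call a displacement positive, null or negative. Applying displacements in turn to a widely spaced tuple shows that sums of nonpositive displacements are nonpositive. Likewise, sums of nonnegative displacements are nonnegative, and are positive if one term is.

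Choose signs $\sigma_i$ so that each $\sigma_ie_i$ is nonnegative, where $e_i$ is the $i$th unit vector. If all of these are null, all tuples are equivalent. Otherwise $v=\sum_i\sigma_ie_i$ is positive. The vectors $v^j=(m+1)\sigma_je_j-v$ sum to $v$, so some $v^j$ is positive. Every displacement whose $j$th entry has sign $\sigma_j$ has the same sign vector as $v^j+\sum_{i\ne j}c_i\sigma_ie_i$ for suitable $c_i\in\{0,1,2\}$. It is therefore positive. ■

### A.4 Proof of Theorem 7

Fix $m$, a luckiness $L$, and an algorithm $\mathcal A$ that is consistent on realisable samples. We construct a realisable distribution under which $N(Z)$ attains the stated bound with probability at least $1/5$.

*A homogeneous set.* Take the points of Definition 6 for a very large $n$, and call $i$ the *position* of an example $(x_{a,i},y)$. A sample with distinct positions is determined by its increasing tuple $p$ of positions and its *type* $\tau$. The type records, for each place in the sample, the chain, the label and the rank of the position. Denote this sample by $s(\tau,p)$. There are finitely many types. Consider the following finite colourings.

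- Colour each $(m+1)$-element subset of $[n]$ by the predictions $\mathcal A(s(\tau,p))(x_{a,i})$, for all $\tau$, all $a$, and all ways of splitting the subset into $p$ and $i$.
- If $L$ is finite-valued, colour each $m$-element subset $p$ by the values $L(s(\tau,p))$ for all $\tau$.
- Colour each subset of size between $m$ and $2m$ by the signs of $L(s(\tau,p))-L(s(\tau,p'))$, for all $\tau$ and all $p,p'$ whose union is the subset.

By Ramsey's theorem, for large $n$ there is an arbitrarily large set $M\subseteq[n]$ on which each colouring, for each subset size, is constant. Take $|M|\ge m^3$ divisible by $2k$, and cut $M$ into $2k$ consecutive segments of equal size. Segment $2a-1$ supplies the examples $(x_{a,i},0)$, and segment $2a$ supplies the examples $(x_{a,i},1)$. Let $P$ be uniform on these examples. It is realisable.

With probability $1-o(1)$ as $m\to\infty$, all positions in $Z$ are distinct, and the training and ghost samples each have between $m/(4k)$ and $3m/(4k)$ examples in every segment. Assume this, and let $\tau$ be the type of the training sample. Any $m$ entries of $Z$ with the same segment counts as the training sample can be ordered to form a half of type $\tau$.

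*Many loss vectors.* Consider the points of chain $a$ whose positions lie in $M$, between the last negative and the first positive example of that chain in a half of type $\tau$. By homogeneity, the learned hypothesis gives all of them one label $y_a$, which does not depend on the half.

Choose integers $t_a\in[0,m/(4k)]$. If $y_a=1$, let the half omit the last $t_a$ examples of $Z$ in segment $2a-1$ and retain the one before them. If $y_a=0$, let it omit the first $t_a$ examples in segment $2a$ and retain the one after them. The segment counts of $\tau$ can still be met, since each segment has at least $t_a$ ghost examples and at least one training example. The learned hypothesis errs on these $t_a$ omitted examples and is correct on the retained one. Its loss vector therefore determines $t_a$.

If $L$ is finite-valued, all halves of type $\tau$ have the luckiness of the training sample. Thus $N(Z)\ge(m/(4k))^k$, which proves the first bound.

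*Real-valued luckiness.* Any three $m$-tuples of reals can be embedded in $M$ with their relative order preserved. The third colouring therefore defines, for the type $\tau$, a preorder as in Lemma 14. If all tuples are equivalent, the preceding argument applies unchanged.

Otherwise let $j$ and $\sigma$ be given by the lemma. Suppose that the $j$th training position lies in a segment with $r$ training examples and $r'$ ghost examples. Given $\tau$ and the segment counts, these examples are interleaved uniformly. With probability $r'/(r+r')\ge1/4$, the segment contains a ghost example immediately next to the $j$th training position in direction $\sigma$.

On this event, replace the $j$th training example by that ghost example and leave the rest of its chain unchanged. The resulting half of type $\tau$ is lucky, whatever is selected on the other $k-1$ chains. Varying $t_a$ on those chains gives $N(Z)\ge(m/(4k))^{k-1}$ with probability at least $\frac14-o(1)$. ■
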